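\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{The Parity Bound: A Formula for the Number of Parallel Flows, Correct to Within Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph flow convolutional network covers a graph by parallel flows, which are families of disjoint cycles and boundary-to-boundary paths, and learns separate filters for each flow. We ask what determines the least number $\mu$ of flows for a given graph and a given boundary. Computing $\mu$ is NP-hard, but we show that one parity obstruction accounts for all but two of the flows. The obstruction gives an explicit number $\beta$ with $\beta\le\mu\le\beta+2$ whenever a cover exists. Both $\beta$ and a cover by $\beta+2$ flows can be found in polynomial time. We have $\mu=\beta$ for trees and for $4$-edge-connected graphs, and also for bridgeless planar graphs with boundary on one face unless $\beta=2$. For every $k\ge2$ there is a graph with $\beta=k<\mu$. The same formula determines, to within two, the least possible number of cycles through the busiest vertex in a cycle cover of a bridgeless graph.
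\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph in which a set $V'$ of vertices has been designated as the boundary. A parallel flow is a family of vertex-disjoint cycles and paths, where each path has both ends in $V'$. The rows of an image form one such family and its columns form another. Ji, Yang, Zhang and Tay \cite{Ji19} introduced parallel flows in order to run one-dimensional convolutions on irregular graphs. Their network has one set of filters per flow, which leads them to the least number $\mu(G,V')$ of flows that cover all edges.

Earlier estimates of this number are in terms of the maximal degree $d_{\max}$. In \cite{Ji19} it is shown to be $\lceil d_{\max}/2\rceil$ for a tree whose boundary consists of all vertices of smaller degree, and to be $O(d_{\max}^2)$ for any graph with $V'=V$. Petersen's $2$-factor theorem \cite{Pet91} lowers the second bound to $\lceil d_{\max}/2\rceil$. It gives the same value when all degrees are even (see \cite{Hil82} and \cite[Theorem~1.5]{Akb25}). For $V'=\emptyset$, a close relative of $\mu$ is the least possible number of cycles through the busiest vertex in a cycle cover. Pyber conjectured, and Fan \cite{Fan95} proved, that this is at most $d_{\max}$. That bound now also follows from the cycle double cover theorem \cite{OAI26,Oum26}. However, graphs with the same $d_{\max}$ can have values of $\mu$ that differ by a constant factor, so no degree bound locates the optimum of an individual graph.

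Here we ask for that optimum. \emph{Which features of a given pair $(G,V')$ force it to use many flows, and can a nearly smallest cover be found efficiently?}

A small road network shows one such feature. Join a junction of degree $3$ to three crossings of degree $4$, and let all other roads from the crossings end at boundary leaves. The degrees suggest that two flows are enough. But each flow uses an even number of edges at the junction, so one of its three edges is covered more than once. The crossing at the other end of that edge then needs a third flow. In general, every region that has no boundary vertex and an odd number of exits pushes an extra unit of traffic onto its neighbors. Averaging this traffic over a vertex set gives a lower bound $\beta(G,V')$, which we call the parity bound.

Our main result is that $\mu(G,V')\le\beta(G,V')+2$. It is a statement of the same type as Vizing's theorem \cite{Viz64}: an NP-hard parameter lies within an additive constant of a tractable lower bound. We know of no earlier guarantee of this type for $\mu$ or for Pyber's parameter. The closest precedent concerns the total length of a cycle cover. There the parity relaxation is the Chinese postman problem, which is exact for graphs with a nowhere-zero $4$-flow \cite{Jac90,Zha90} or without a Petersen minor \cite{AGZ94}, but has unbounded additive error in general. The proof shows that this error can be spread out so that each vertex receives only a bounded share.

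Section~\ref{sec:bound} defines the parity bound and states the main theorem. Section~\ref{sec:build} gives the components of the construction and several classes on which the bound is exact. Section~\ref{sec:ex} works through examples, including some where it is not, and Section~\ref{sec:con} concludes. The two theorems are proved in the appendices.

\section{The parity bound}\label{sec:bound}

This section first identifies what parity alone requires of a cover. It then states that these requirements are sufficient up to two flows.

\subsection{Boundaries, loads and budgets}

Throughout, $G=(V,E)$ is a finite connected simple graph with at least one edge, and $V'\subseteq V$ may be empty. Vertices outside $V'$ are \emph{interior}. We identify a subgraph $H$ with its edge set and write $d_H(v)$ for its degree at $v$. The set of edges with exactly one end in $U\subseteq V$ is $\delta(U)$. A numerical function applied to a set means the sum over that set, so that $d_G(X)=\sum_{v\in X}d_G(v)$.

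\begin{Definition}\
\begin{enumerate}[(a)]
\item A set $H\subseteq E$ is \emph{$V'$-even} if $d_H(v)$ is even at every interior vertex. It is \emph{even} if all its degrees are even.
\item A \emph{parallel flow} is a $V'$-even set whose degrees are at most $2$.
\item A \emph{cover} is a list of parallel flows with union $E$. The least length of a cover is $\mu(G,V')$.
\end{enumerate}
\end{Definition}

This is the definition in \cite{Ji19} with the one-vertex paths omitted, as they cover no edges. Let $G/V'$ be the multigraph obtained by identifying all boundary vertices and keeping all edges, with $G/\emptyset=G$. A $V'$-even set is even in $G/V'$, so it contains no bridge of $G/V'$. We call $(G,V')$ \emph{coverable} if $G/V'$ has no bridge. Other pairs have no cover.

\begin{Definition}
For $X\subseteq V$, let $q(X)$ be the number of components $K$ of $G-X$ such that $K$ has no boundary vertex and $|\delta(K)|$ is odd. The \emph{parity bound} is
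\[
\beta(G,V')=\max_{\emptyset\ne X\subseteq V}\ceil{\frac{d_G(X)+q(X)}{2|X|}}.
\]
\end{Definition}

\begin{Example}\
\begin{enumerate}[(a)]
\item Singletons $X$ show that $\beta\ge\lceil d_{\max}/2\rceil$. Equality holds if $V'=V$ or if all degrees are even, since then $q$ vanishes.
\item In the road network of the introduction, let $X$ consist of the three crossings. Then $d_G(X)=12$ and $q(X)=1$, so $\beta\ge\lceil13/6\rceil=3$.
\end{enumerate}
\end{Example}

It takes no extra work to give each vertex its own allowance of flows.

\begin{Definition}\
\begin{enumerate}[(a)]
\item A \emph{budget} is a function $b:V\to\Z_{>0}$, and $b_{\max}$ is its largest value. It is \emph{feasible} if $d_G(X)+q(X)\le2b(X)$ for all $X\subseteq V$.
\item A \emph{postman weighting} is a function $w:E\to\Z_{>0}$ whose \emph{load} $w(\delta(v))$ is even at every interior vertex. It \emph{respects} $b$ if $w(\delta(v))\le2b(v)$ for all $v\in V$.
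\end{enumerate}
\end{Definition}

As $q(\emptyset)=0$, the parity bound is the least feasible constant budget. The next lemma is a parity factor theorem of the kind found in \cite{Lov72,CK88}. We derive the version with a boundary from Tutte's theorem \cite{Tut47}: a graph of even order with no perfect matching has a vertex set $S$ whose deletion leaves at least $|S|+2$ components of odd order.

\begin{Lemma}\label{lem:parity}\
\begin{enumerate}[(a)]
\item If some postman weighting respects $b$, then $b$ is feasible.
\item If $b$ is feasible, then some postman weighting with values in $\{1,2\}$ respects $b$. It can be found in time polynomial in $|V|$ and $b_{\max}$.
\item The number $\beta(G,V')$ can be computed in polynomial time.
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}\
\begin{enumerate}[(a)]
\item Let $w$ be the weighting, and let $K$ be a component counted by $q(X)$. All loads in $K$ are even, so $w(\delta(K))$ is even and hence at least $|\delta(K)|+1$. The sets $\delta(K)$ are disjoint, and each of their edges has an end in $X$. Therefore
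\[
2b(X)\ge\sum_{v\in X}w(\delta(v))\ge d_G(X)+q(X).
\]

\item Put $f(v)=2b(v)-d_G(v)$. Feasibility says that $q(X)\le f(X)$ for all $X$, and in particular $f\ge0$. Form a graph $\Gamma$ from disjoint cliques $A_v$ of order $f(v)$, for $v\in V$, and a clique $A_*$ of order $f(V)+2$. Join $A_u$ completely to $A_v$ for each $uv\in E$, and join $A_*$ completely to $A_v$ for each $v\in V'$. The order of $\Gamma$ is even.

Suppose that $\Gamma$ has no perfect matching, and take an inclusion-minimal set $S$ as in Tutte's theorem. If one of the cliques contains both $s\in S$ and $t\notin S$, then $s$ and $t$ have the same closed neighborhood. Removing $s$ from $S$ then only enlarges the component of $t$, which contradicts minimality. So $S$ is a union of these cliques. It does not contain $A_*$, since otherwise $\Gamma-S$ would have fewer than $|S|$ vertices.

Let $X=\{v:A_v\subseteq S\}$, which includes every $v$ with $f(v)=0$. Then $|S|=f(X)$. One component of $\Gamma-S$ contains $A_*$. Every other one is $\bigcup_{v\in K}A_v$ for a component $K$ of $G-X$ with no boundary vertex, and has order $f(K)\equiv d_G(K)\equiv|\delta(K)|\pmod2$. There are thus at most $q(X)+1\le|S|+1$ components of odd order, a contradiction.

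Find a perfect matching of $\Gamma$ by Edmonds' algorithm \cite{Edm65}. For $e=uv\in E$, let $m(e)$ count the matching edges between $A_u$ and $A_v$. Then $m(\delta(v))\le f(v)$. If $v$ is interior, the remaining vertices of $A_v$ are matched to each other, so $m(\delta(v))\equiv f(v)\equiv d_G(v)\pmod2$. Hence $w(e)=1+(m(e)\bmod2)$ is as required.

\item The weighting $w\equiv2$ and part (a) give $\beta\le d_{\max}$. By (a) and the proof of (b), a constant budget $k\ge d_{\max}/2$ is feasible exactly when the corresponding graph $\Gamma$ has a perfect matching. Test each such $k\le d_{\max}$.
\end{enumerate}
\end{IEEEproof}

\subsection{The min--max estimate}

Say that a flow \emph{visits} $v$ if it has an edge at $v$. The numbers of times that a cover uses the edges form a postman weighting. By Lemma~\ref{lem:parity}(a), a cover that visits each $v$ at most $b(v)$ times can therefore exist only if $b$ is feasible. The main theorem is an approximate converse.

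\begin{Theorem}\label{thm:main}
Let $(G,V')$ be coverable and let $b$ be a feasible budget. Then there is a cover by at most $b_{\max}+2$ parallel flows, of which at most $b(v)+2$ visit each vertex $v$. In particular,
\[
\beta(G,V')\le\mu(G,V')\le\beta(G,V')+2.
\]
A cover by at most $\beta(G,V')+2$ flows can be found in polynomial time.
\end{Theorem}

\begin{IEEEproof}
The proof is given in Appendix~\ref{app:main}.
\end{IEEEproof}

For a bridgeless graph $G$, let $\nu(G)$ be Pyber's parameter: the least $k$ such that $E$ can be covered by cycles with at most $k$ through each vertex. Lemma~\ref{lem:parity}(a) applies to such a cover as well. Conversely, a parallel flow with empty boundary has at most one cycle through each vertex. This gives the following.

\begin{Corollary}
If $G$ is bridgeless, then $\beta(G,\emptyset)\le\nu(G)\le\mu(G,\emptyset)\le\beta(G,\emptyset)+2$.
\end{Corollary}

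\section{Constructing a cover from a postman weighting}\label{sec:build}

A postman weighting need not be the multiplicity function of any cover. We first change it slightly so that it becomes a sum of four $V'$-even sets, which may have large degrees. We then redistribute these four sets over many sets of degree at most two.

\subsection{Components of the construction}

\textbf{(a) Confining the error to disjoint cycles.} A \emph{circulation} of a multigraph is a map $\psi$ from its edges to $\Z_2^2$ that is \emph{balanced} at each vertex, meaning that its values on the non-loop edges there sum to zero. Balance at all vertices but one implies balance at the last. A nowhere-zero circulation exists exactly when a nowhere-zero $4$-flow does \cite{Tut54}.

The following lemma is a variant of the structure behind Seymour's $6$-flow theorem \cite{Sey81}, and its proof adapts the rooted induction of DeVos and Nurse \cite{DN23}. We give the details because we need the cycles to be vertex-disjoint with no further assumption on connectivity.

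\begin{Lemma}\label{lem:cycles}
Let $M$ be a connected bridgeless multigraph with a root vertex $u$. In polynomial time one can find a union $C$ of vertex-disjoint cycles of $M-u$ and a circulation of $M$ that is nonzero outside $C$.
\end{Lemma}

\begin{IEEEproof}
We use induction on $|V(M)|$. Give each loop a nonzero value and delete it. This settles the case $V(M)=\{u\}$. Otherwise there are two cases. In both we use the fact that identifying vertices creates no bridge.

\emph{Case 1: two distinct edges $e_1,e_2$ join $u$ to a set $W$, where $W$ is a single vertex or the vertex set of a cycle $D$ of $M-u$.} If $W$ is a single vertex, put $D=\emptyset$. Identify $W\cup\{u\}$ to a new root and delete $D\cup\{e_1,e_2\}$. Induction gives a union of cycles $C'$ that avoids $W\cup\{u\}$. It also gives values on all the remaining edges, nonzero outside $C'$ and balanced outside $W\cup\{u\}$.

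Every element of $\Z_2^2$ is a sum of two nonzero elements. We can therefore give $e_1,e_2$ nonzero values for which the sum over $\delta(W)$ is zero. The imbalances of the vertices in $W$ now sum to zero. If $D\neq\emptyset$, give one edge of $D$ the value zero and remove these imbalances one at a time along the remaining path. Balance at $u$ follows, and we take $C=C'\cup D$.

\emph{Case 2: there is no such set $W$.} Each component of $M-u$ sends at least two edges to $u$, so it has at least two vertices. Let $B$ be an end block of one component and let $c$ be its cut vertex. If the component is itself a block, let $c$ be any of its vertices. Put $U=V(B)\setminus\{c\}$. Every edge of $\delta(U)$ ends at $c$ or at $u$. At most one ends at $u$, since either $|U|=1$ or any two vertices of $B$ lie on a cycle of $B$. Call this edge $e$ if it exists.

Form $M_1$, with root $u$, by identifying $V(B)$ to $c$ and deleting $E(B)$. Form $M_2$ by identifying $V(M)\setminus U$ to a root and deleting the edges that do not meet $U$. Both have fewer vertices than $M$, so induction gives $C_i$ and $\psi_i$ on $M_i$. The two multigraphs together contain all edges of $M$ and share at most $e$. That edge meets the root in both, so both of its values are nonzero. After applying an automorphism of $\Z_2^2$ to $\psi_2$, we may assume that they agree.

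The combined map is balanced on $U$ by $\psi_2$ and outside $V(B)$ by $\psi_1$, and hence also at $c$. The cycles of $C_2$ lie inside $U$, while those of $C_1$ lie in $M_1-u=M-U-u$. So $C=C_1\cup C_2$ is as required.

Case 1 reduces the number of non-root vertices, and Case 2 partitions them into two nonempty sets. Hence there are $O(|V(M)|)$ recursive calls. Each needs only the blocks of $M-u$ and a cycle through two given vertices of a block.
\end{IEEEproof}

\textbf{(b) Realizing the weights.} For $C=\emptyset$, the next lemma is the standard conversion of a $4$-flow into a cover with prescribed weights, as in \cite{Jac90,Zha90}. In general we reverse the parities along $C$ and use $C$ itself as a fourth set.

\begin{Lemma}\label{lem:four}
Let $w$ be a postman weighting with values in $\{1,2\}$, let $C$ be $V'$-even, and let $\psi$ be a circulation of $G/V'$ that is nonzero outside $C$. Then there are $V'$-even sets $H_1,H_2,H_3$ and $H_4=C$ such that each $e\notin C$ lies in exactly $w(e)$ of the four sets, and each $e\in C$ lies in $w(e)$ or $w(e)+2$ of them.
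\end{Lemma}

\begin{IEEEproof}
Let $\ell_1,\ell_2,\ell_3$ be the nonzero linear forms on $\Z_2^2$. The sets $S_i=\{e:\ell_i(\psi(e))=1\}$ and $F=\{e:w(e)=1\}$ are $V'$-even. Hence so is $H_i=S_i\triangle F\triangle C$ for $i=1,2,3$. An edge lies in two of the sets $S_i$ if $\psi(e)\ne0$, and in none otherwise. Table~\ref{tab:count} lists the resulting counts.
\end{IEEEproof}

\begin{table}[!htb]
\caption{Number of the sets $H_1,\ldots,H_4$ that contain an edge $e$.}\label{tab:count}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & $e\notin C$ & $e\in C$, $\psi(e)\ne0$ & $e\in C$, $\psi(e)=0$\\
\hline\hline
$w(e)=1$ & $1$ & $3$ & $1$\\
\hline
$w(e)=2$ & $2$ & $2$ & $4$\\
\hline
\end{tabular}
\end{table}

\textbf{(c) Equalizing the degrees.} Splitting each $H_i$ into flows separately would be wasteful, since the four sets may attain their largest degrees at different vertices. Nor can we replace repeated edges by parallel copies and apply Petersen's theorem, since two copies of an edge could end up in the same flow. The following lemma avoids both problems. For edge-disjoint sets it is Hilton's theorem on evenly equitable colorings \cite{Hil82}. What we need is that overlaps can be allowed.

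\begin{Lemma}\label{lem:equal}
Let $H_1,\ldots,H_k$ be even subgraphs of a graph, possibly empty or overlapping. In polynomial time one can find even subgraphs $H_1',\ldots,H_k'$ that cover every edge the same number of times and satisfy
\[
|d_{H_i'}(v)-d_{H_j'}(v)|\le2\qquad\text{for all }v,i,j.
\]
In particular, if $\sum_i d_{H_i}(v)\le2k$, then $d_{H_i'}(v)\le2$ for all $i$.
\end{Lemma}

\begin{IEEEproof}
Suppose that the degrees of $H_i$ and $H_j$ differ by at least $4$ at some vertex. Put $I=H_i\cap H_j$ and $D=H_i\triangle H_j$, and let $T$ be the set of vertices of odd degree in $I$. Then $T$ is also the set of vertices of odd degree in $H_i\setminus H_j\subseteq D$. So every vertex of $T$ meets $D$, and every component of $D$ contains an even number of vertices of $T$.

Since $D$ is even, each of its components has a closed Euler tour. The tour passes through a vertex $v$ of the component $t_v=d_D(v)/2\ge1$ times. Mark $s_v$ of these passages, where $s_v\in\{t_v-1,t_v\}$ is chosen to be odd exactly when $v\in T$. Each tour then has an even number of marks. We can therefore color its edges red and blue so that the color changes exactly at the marks.

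A marked passage through $v$ contributes one edge of each color. The unmarked passage, if there is one, contributes two edges of the same color. So the red and blue degrees at $v$ differ by at most $2$, and both have the parity of $d_I(v)$. Replace $H_i$ by $I$ together with the red edges, and $H_j$ by $I$ together with the blue edges. The new sets are even, and no edge changes its multiplicity.

Among pairs of even integers with a given sum, the sum of squares is least exactly when the two differ by at most $2$. The replacement thus strictly decreases $\sum_{l}\sum_v d_{H_l}(v)^2$. On a graph with $n$ vertices this integer is at most $kn^3$, so the process stops after polynomially many steps.

Finally, if some $d_{H_i'}(v)$ is at least $4$, then all the others are at least $2$, and their sum exceeds $2k$.
\end{IEEEproof}

The algorithm for Theorem~\ref{thm:main} applies Lemmas~\ref{lem:parity}--\ref{lem:equal} in order, adding one auxiliary vertex to close up the paths that end on the boundary.

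\subsection{Cases of equality}

The two extra flows pay for the cycles $C$ and for closing up paths. For several natural classes, both costs can be avoided. Part (a) below extends the tree theorem of \cite{Ji19} to every boundary for which a cover exists.

\begin{Theorem}\label{thm:exact}
Let $(G,V')$ be coverable. Then $\mu(G,V')=\beta(G,V')$ in each of the following cases:
\begin{enumerate}[(a)]
\item $G$ is a tree;
\item $G$ is $4$-edge-connected;
\item $G$ is a bridgeless plane graph, $V'$ lies on one face, and $\beta(G,V')\ne2$;
\item $G$ has a nowhere-zero $4$-flow, $V'=\emptyset$, and $\beta(G,V')\ne2$.
\end{enumerate}
If instead $\beta(G,V')=2$ in (c) or (d), then $\mu(G,V')\le3$.
\end{Theorem}

\begin{IEEEproof}
The proof is given in Appendix~\ref{app:exact}.
\end{IEEEproof}

If $G$ is $2r$-edge-connected, each component counted by $q(X)$ sends at least $2r+1$ edges to $X$. Hence $q(X)\le d_G(X)/(2r+1)$, and part (b) has the following consequence.

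\begin{Corollary}\label{cor:conn}
If $G$ is $2r$-edge-connected with $r\ge2$, then $\mu(G,V')\le\ceil{\frac{r+1}{2r+1}\,d_{\max}}$ for every $V'$.
\end{Corollary}

\section{Examples}\label{sec:ex}

We evaluate the formula on one family of graphs, and then show that the qualifications in the two theorems cannot simply be dropped.

\subsection{Complete bipartite graphs}

Let $G=K_{s,n}$ have sides $A$ and $B$, where $|A|=s\ge5$ is odd and $|B|=n\ge s$. Let $V'\subset B$, and suppose that $j\ge1$ vertices of $B$ are interior. Then
\[
\mu(G,V')=\ceil{\frac n2+\frac{j}{2s}}.
\]
By Theorem~\ref{thm:exact}(b) it suffices to compute $\beta$. The set $X=A$ gives the stated value, which equals $\lceil(n+\lceil j/s\rceil)/2\rceil$. For any nonempty $X$ we have $d_G(X)\le n|X|$, so it remains to check that $q(X)\le\lceil j/s\rceil|X|$. If $A\subseteq X$, then $q(X)\le j$ and $|X|\ge s$. If $B\subseteq X$, then $q(X)\le s\le|X|$. Otherwise $G-X$ is connected and $q(X)\le1$.

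Thus, on a fixed graph, the choice of boundary can change $\mu$ by a constant factor. Taking $s=2r+1$ and $j=n$ shows that Corollary~\ref{cor:conn} is sharp.

\subsection{Cubic graphs}

Let $G$ be bridgeless and cubic, with $V'=\emptyset$. Then $q(X)\le d_G(X)/3=|X|$, so $\beta=2$. If two flows $P_1,P_2$ cover $G$, then $P_1\cap P_2$, $P_1\setminus P_2$ and $P_2\setminus P_1$ are perfect matchings. Conversely, a $3$-edge-coloring gives two such flows. Deciding whether $\mu=\beta$ is therefore NP-complete by Holyer's theorem on $3$-edge-coloring cubic graphs \cite{Hol81}.

\subsection{A gap at every value of the bound}

For $k\ge2$, attach $k-2$ triangles to each vertex of the Petersen graph, each triangle having two new vertices. Take $V'=\emptyset$. Giving weight $2$ to a perfect matching of the Petersen graph and weight $1$ to all other edges shows that $\beta\le k$. Since $d_{\max}=2k-1$, we have $\beta=k$.

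Suppose that $k$ flows cover this graph. Every cycle lies in a single block, so at most two cycles of the Petersen block pass through each of its vertices. The multiplicities on the three Petersen edges at such a vertex must then be $1,1,2$. So these cycles have total length $20$, and each alternates between a fixed perfect matching and its complement.

The complement consists of two pentagons, and the matching is the cut between them. Each alternating cycle crosses this cut an even number of times, so its length is divisible by $4$. With girth $5$ and ten vertices, the only possible length is $8$, which does not divide $20$. Hence $\mu>\beta$.

\subsection{The planar exception}

Take the triangular prism, subdivide each of its six triangle edges once, and attach a new triangle at each subdividing vertex. Let $V'=\emptyset$. Doubling the three rungs of the prism shows that $\beta=2$.

In a cover by two flows, every edge at a vertex of degree $4$ is covered exactly once. The two halves of a subdivided edge then belong to the same flow. By parity each rung is covered twice, so the two subdivided edges at a prism vertex belong to different flows. This properly colors the edges of a triangle with two colors, which is impossible. So $\mu=3$, and the condition $\beta\ne2$ in Theorem~\ref{thm:exact} is needed.

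\section{Conclusion}\label{sec:con}

For every graph and every boundary that admits a cover, the parity bound gives the number of parallel flows to within two, and a cover of that quality can be built in polynomial time. The best additive constant is either $1$ or $2$. We have not determined which, and we know of no pair with $\mu=\beta+2$. The results concern full covers. Whether the $\epsilon$-covers of \cite{Ji19} admit a similar additive guarantee for $\epsilon<1$ remains open.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $b_{\max}=1$, then $d_{\max}\le2$, so $G$ is a cycle or a path. In the second case, coverability puts both ends in $V'$. Either way $E$ is itself a parallel flow. Assume from now on that $k=b_{\max}+2\ge4$.

By Lemma~\ref{lem:parity}(b), choose a postman weighting $w$ with values in $\{1,2\}$ that respects $b$. Apply Lemma~\ref{lem:cycles} to $G/V'$, taking the identified vertex as the root, or any vertex if $V'=\emptyset$. This gives a union $C$ of vertex-disjoint cycles of $G-V'$ and a circulation of $G/V'$ that is nonzero outside $C$. Let $H_1,\ldots,H_4$ be the sets from Lemma~\ref{lem:four}. They cover $E$. An interior vertex meets at most two edges of $C$, and a boundary vertex meets none. Hence
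\[
\sum_{i=1}^4d_{H_i}(v)\le
\begin{cases}
2b(v)+4,&v\notin V',\\
2b(v),&v\in V'.
\end{cases}
\]

Add a new vertex $z$ adjacent to every boundary vertex. Extend $H_i$ to $H_i^+$ by adding the edge $vz$ whenever $d_{H_i}(v)$ is odd. Then $H_i^+$ has even degree at every vertex of $V$, and therefore also at $z$. The degree sum is unchanged at interior vertices and grows by at most $4$ at boundary vertices. With $H_5^+=\cdots=H_k^+=\emptyset$, we obtain
\begin{equation}\label{eq:load}
\sum_{i=1}^kd_{H_i^+}(v)\le2b(v)+4\le2k\qquad\text{for all }v\in V.
\end{equation}

Apply Lemma~\ref{lem:equal} to these $k$ sets. Each resulting set has degree $0$ or $2$ at every vertex of $V$. Deleting $z$ changes degrees only on $V'$, so it leaves $k$ parallel flows. They cover $E$ because the multiplicities are unchanged. By \eqref{eq:load}, at most $b(v)+2$ of them visit $v$.

The constant budget $b\equiv\beta$ gives $\mu\le\beta+2$. Conversely, the edge multiplicities of a cover by $\mu$ flows form a postman weighting that respects the constant budget $\mu$. So $\beta\le\mu$ by Lemma~\ref{lem:parity}(a). Since $\beta\le d_{\max}$, every step for $b\equiv\beta$ takes polynomial time. \hfill$\blacksquare$

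\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

The lower bound and the case $\beta=1$ were settled in Appendix~\ref{app:main}, so let $\beta\ge2$. By Lemma~\ref{lem:parity}(b), fix a postman weighting $w$ with values in $\{1,2\}$ and loads at most $2\beta$.

\textbf{Case (a).} All leaves lie in $V'$, by coverability. We first work at a single vertex $v$. We want to give each edge $e$ at $v$ a set of $w(e)$ colors out of $\beta$, so that each color is used at most twice, and no color is used exactly once if $v$ is interior. Put $t=w(\delta(v))$.

If $t\le2$, then either $v$ is a leaf and any choice works, or $v$ has two edges of weight $1$ and we give them the same color. If $t\ge3$, list $w(e)$ consecutive copies of each edge $e$ at $v$, and give the $i$th entry the color $i\bmod\lceil t/2\rceil$. Since $2\le\lceil t/2\rceil\le\beta$, enough colors are available and copies of the same edge receive different ones. Each color that occurs does so at most twice, and exactly twice when $t$ is even.

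Now root the tree and proceed outward. At each non-root vertex, permute the colors in its local assignment so that the edge to its parent receives the set already chosen by the parent. The edges carrying any one color then form a parallel flow, and these $\beta$ flows cover $G$.

\textbf{Cases (b)--(d).} Let $O\subseteq V'$ be the set of vertices of odd load. The loads sum to $2w(E)$, so $|O|$ is even. If $O=\emptyset$, put $G^+=G$. Otherwise form $G^+$ by joining a new vertex $z$ to each vertex of $O$ by an edge of weight $1$. Then $z$ has degree at least $2$. All loads in $G^+$ are even, and those on $V$ are still at most $2\beta$.

We claim that $G^+$ has a nowhere-zero circulation.
\begin{itemize}
\item In (b), the $4$-edge-connected graph $G$ has two edge-disjoint spanning trees \cite{NW61,Tut61}. If $z$ is present, two distinct edges at $z$ extend them to $G^+$. Every graph with two edge-disjoint spanning trees has a nowhere-zero $4$-flow \cite{Jae79}.
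\item In (c), place $z$ inside the face on which $V'$ lies. Then $G^+$ is planar and bridgeless. Every such graph has a nowhere-zero $4$-flow, by the four color theorem \cite{RSST97} and duality \cite{Tut54}.
\item In (d), we have $G^+=G$, and the claim is the hypothesis.
\end{itemize}

Apply Lemma~\ref{lem:four} to $G^+$ with empty boundary and $C=\emptyset$. It gives three even subgraphs that cover each edge $e$ exactly $w(e)$ times. Add empty sets until there are $k=\max\{3,\beta\}$ of them, apply Lemma~\ref{lem:equal}, and delete $z$. As in Appendix~\ref{app:main}, this leaves a cover by $k$ parallel flows. Hence $\mu\le\max\{3,\beta\}$.

Only case (b) with $\beta=2$ remains. There $d_{\max}\le4$, so $G$ is $4$-regular. Lemma~\ref{lem:equal}, applied to the pair $E,\emptyset$, gives a cover by two flows. \hfill$\blacksquare$

\end{document}
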